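\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\p}{P}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\wt}{wt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{Which Rank Scores Discriminate between Long-Range Dependence and a Change in Mean?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
The Wilcoxon-type test of a change in mean against long-range dependence is known to be consistent against monotone functions of a long memory Gaussian process. We determine what happens without monotonicity, for the Wilcoxon score and for every other analytic rank score $\varphi$. The test detects all subordinated Gaussian series with a continuous marginal distribution and memory parameter $\delta$ if and only if $\delta>1/2-1/(2\kappa)$, where $\kappa$ is the order of the first non-zero even derivative of $\varphi$ that keeps a constant sign. The possible thresholds are thus $1/4,3/8,5/12,\ldots$ and $1/2$. Squared ranks attain the best of them and the Wilcoxon score the worst: for every $\delta<1/2$ there is a polynomial of a Gaussian process, with memory parameter $\delta$, for which the standardized Wilcoxon-type statistic has the same limit as for independent data. No finite family of scores improves on $1/4$, but one randomly tilted score is consistent for all $\delta>0$. The proofs give the exact order of the statistic for every transformation, including those for which the known limit theorems for rank statistics return zero.
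\end{abstract}

\section{Introduction}

Trends and level shifts in a weakly dependent series can look like long memory, see \citet{BGW} and \citet{GKL}. To separate the two explanations, \citet{BHKS} cut the sample at an estimated change-point and apply a CUSUM test to both parts. \citet{G18b} obtained a procedure that resists outliers by using instead the Wilcoxon statistic
\[
W_n(k)=\sum_{i=1}^k\sum_{j=k+1}^n\big(1_{\{X_i\le X_j\}}-1/2\big).
\]
She proved consistency against $X_i=G(\xi_i)$, where $(\xi_i)$ is a long memory Gaussian process and $G$ is strictly monotone. She regards monotonicity as a matter of convenience, and points out that $G(\xi_i)$ remains long-range dependent as long as the Hermite rank of $G$ is small enough. This suggests a question. How strong must the memory of the observed series be for the test to detect it, whatever $G$ is, and would another rank score do better?

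The available theory does not decide this. \citet{DRT} for the Wilcoxon score and \citet{BW} for general scores derive the limit of the rank process from the first term in the expansion of the empirical process \citep{DT89}. The limit is a Hermite bridge times a constant, and for non-monotone $G$ the constant may be zero. \citet{B16} excludes this case by assumption, and \citet{BK} meet it in a stochastic volatility model. \citet{DRW} allow degenerate kernels in two-sample U-statistic processes, under a summability condition which, as they show, fails for the Wilcoxon kernel. Higher-order expansions under long memory are known for empirical processes of moving averages \citep{HH} and for one-sample U- and V-statistics \citep{DT91,BZ}.

In this paper we expand linear rank statistics down to an error $o_P(\sqrt n)$, with no regularity condition on $G$. The expansion contains a term with coefficient $\int\varphi^{(j)}J^j$ for each $j$, where $\varphi$ is the score and $J$ is a non-zero function determined by $G$. If $j$ is even and $\varphi^{(j)}$ has a constant sign, no $G$ can remove this term. We prove that this is the only obstruction to hiding long memory from the test.

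\subsection*{Rank-based testing procedure}

A \emph{score} is a non-constant function $\varphi$ that is real analytic on a neighbourhood of $[0,1]$. A \emph{block} is a set of consecutive integers in $\{1,\ldots,n\}$. For blocks $A\subset I$ let $R_i^I=\#\{j\in I:X_j\le X_i\}$ and
\begin{equation}\label{L}
L(A,I)=\sum_{i\in A}\varphi\Big(\frac{R_i^I}{|I|}\Big)-\frac{|A|}{|I|}\sum_{i\in I}\varphi\Big(\frac{R_i^I}{|I|}\Big).
\end{equation}
Put $T^\varphi(I)=|I|^{-1/2}\max_A|L(A,I)|$, where $A$ runs over the initial sub-blocks of $I$, and
\[
M_n^\varphi(k)=\max\big\{T^\varphi(\{1,\ldots,k\}),\,T^\varphi(\{k+1,\ldots,n\})\big\},\qquad 1\le k<n.
\]
Let $\hat k$ be the smallest maximizer of $|W_n(k)|$, $1\le k<n$. The test rejects a change in mean in favour of long-range dependence for large values of
\[
M_n^\varphi=M_n^\varphi(\hat k).
\]
Ties have probability zero in the models below. For the Wilcoxon score $\varphi(u)=u$ we therefore have $L(\{1,\ldots,k\},\{1,\ldots,n\})=-W_n(k)/n$, and $M_n^\varphi$ is the statistic $M_n$ of \citet{G18b}. As in that paper, consistency means $M_n^\varphi\to_p\infty$.

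\bigskip
Section \ref{main} contains the models and the results. Section \ref{examples} works out some scores and transformations, and Section \ref{proofs} contains the proofs.

\section{Definitions, assumptions and main results}\label{main}

Constants $C$ may change from line to line, and $a_n\sim b_n$ means $a_n/b_n\to1$. We write $H_k$ for the monic Hermite polynomials, $\Phi$ for the standard normal distribution function and $W(t)$ for a standard Brownian motion. For a path $f$ and $t_0\le t\le t_1$, $t_0<t_1$, let
\[
f[t_0,t,t_1]=f(t)-f(t_0)-\frac{t-t_0}{t_1-t_0}\big(f(t_1)-f(t_0)\big).
\]

\subsection*{Null hypothesis}

We keep the null hypothesis of \citet{G18b}:
\begin{equation}\label{null}
X_i=Y_i+\mu+\Delta_n1_{\{i>k^*\}},\qquad 1\le i\le n.
\end{equation}

\begin{assumption}\label{A1}
$(Y_j)$ is a stationary functional of a stationary absolutely regular process $(e_j)$ with mixing coefficients $\beta_k$, and $\E|Y_0-\E(Y_0|e_{-k},\ldots,e_k)|\le a_k$, where $\sum_kk^2(\beta_k+\sqrt{a_k})<\infty$. The distribution function $F$ of $Y_0$ has a bounded second derivative, and
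\begin{equation}\label{diff}
\p(x\le Y_0-Y_k\le y)\le C(y-x),\qquad x\le y,\quad k\ge1.
\end{equation}
\end{assumption}

\begin{assumption}\label{A2}
$k^*=[n\theta]$ for a fixed $\theta\in(0,1)$, $\Delta_n\to0$ and $n\Delta_n^2\to\infty$.
\end{assumption}

\subsection*{Alternative}

Let $(\xi_j)$ be a stationary Gaussian process with mean 0, variance 1 and covariances $\gamma_j\sim c_0j^{-D}$, where $c_0>0$, $D=1-2d$ and $d\in(0,1/2)$. The observations are
\begin{equation}\label{alt}
X_i=G(\xi_i),
\end{equation}
where $G$ is any measurable function for which $X_0$ has a continuous distribution function $F$.

We say that $(X_i)$ has \emph{memory parameter} $\delta\in(0,1/2)$ if its variance is finite and $\Cov(X_0,X_j)\sim cj^{2\delta-1}$ for some $c>0$. In that case $1-2\delta=hD$, where $h=\min\{k\ge1:\E G(\xi_0)H_k(\xi_0)\ne0\}$ is the Hermite rank of $G$. Thus $\delta$ refers to the observed series and $d$ to the latent one.

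Let $U_i=F(X_i)$ and
\[
J_k(u)=\E\big(1_{\{U_0\le u\}}H_k(\xi_0)\big),\qquad m=\min\{k\ge1:J_k\not\equiv0\}.
\]
For $k\ge1$ the function $J_k$ vanishes at 0 and 1 and is absolutely continuous, with square integrable derivative $\E(H_k(\xi_0)|U_0=u)$. Since $X_0$ is almost surely a function of $U_0$, we have $m\le h$.

For $k\ge1$ and a multi-index $\alpha=(\alpha_1,\alpha_2,\ldots)$ with $|\alpha|=\sum_l\alpha_l<\infty$, define
\begin{equation}\label{coef}
c_{k,\alpha}=\frac1{\alpha!}\int_0^1\varphi^{(|\alpha|)}(u)\prod_lJ_l(u)^{\alpha_l}\,dJ_k(u),\qquad \wt(k,\alpha)=k+\sum_ll\alpha_l.
\end{equation}
We call $\wt(k,\alpha)$ the weight. Note that $c_{k,0}=\E\varphi(U_0)H_k(\xi_0)$.

\begin{definition}
Let $q=\min\{k:c_{k,0}\ne0\}$ be the Hermite rank of $\varphi\circ F\circ G$. The score rank of $G$ is
\[
\rho=\min\{\wt(k,\alpha):c_{k,\alpha}\ne0\}.
\]
\end{definition}

Clearly $m\le\rho\le q<\infty$. The limits in \citet{DRT} and \citet{BW} are non-zero exactly when $q=m$.

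\begin{definition}
The convexity index $\kappa$ of a score $\varphi$ is the smallest even $j\ge2$ such that $\varphi^{(j)}$ is not identically zero and does not change sign on $[0,1]$. If there is no such $j$, then $\kappa=\infty$.
\end{definition}

\subsection*{Main results}

Changing the score affects the null distribution only through a scale factor, so the critical values of \citet{G18b} remain in force.

\begin{theorem}\label{Tnull}
Let $(X_i)$ follow \eqref{null} with Assumptions \ref{A1} and \ref{A2}, and suppose that $\sigma_\varphi^2=\sum_{j\in\mathbb Z}\Cov(\varphi(F(Y_0)),\varphi(F(Y_j)))>0$. Then
\[
M_n^\varphi\xrightarrow{d}\sigma_\varphi\max\Big\{\sup_{0\le t\le1}|B^{(1)}(t)|,\sup_{0\le t\le1}|B^{(2)}(t)|\Big\},
\]
with independent Brownian bridges $B^{(1)}$ and $B^{(2)}$.
\end{theorem}

Our main result gives the range of memory parameters that a score is guaranteed to detect.

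\begin{theorem}\label{Tmain}
Let $\varphi$ be a score with convexity index $\kappa\le\infty$, and let $\delta\in(0,1/2)$.
\begin{enumerate}[a)]
\item If $\delta>\frac12-\frac1{2\kappa}$, then $M_n^\varphi\to_p\infty$ for every process \eqref{alt} with memory parameter $\delta$. The rate is at least $n^{(1-\kappa(1-2\delta))/2}$.
\item If $\delta\le\frac12-\frac1{2\kappa}$, there is a function $G$ such that, for every $(\xi_j)$ with $d=\delta$, the process \eqref{alt} has standard normal marginals and memory parameter $\delta$, and $M_n^\varphi=O_P(1)$.
\end{enumerate}
\end{theorem}

For $\varphi(u)=u^2$ the threshold is $1/4$. The Wilcoxon score has $\kappa=\infty$, so no strength of memory guarantees detection. For this score the counterexample can be made more regular and the conclusion stronger. Let $\zeta$ be the almost surely unique maximizer of $|W(t)-tW(1)|$ on $[0,1]$, and
\[
Z^*=\max\Big\{\zeta^{-1/2}\sup_{0\le t\le\zeta}|W[0,t,\zeta]|,\ (1-\zeta)^{-1/2}\sup_{\zeta\le t\le1}|W[\zeta,t,1]|\Big\}.
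\]

\begin{theorem}\label{Twil}
For every $d\in(0,1/2)$ there is an odd polynomial $G$ of Hermite rank one, so that $\delta=d$, for which $\sigma^2=\sum_{j\in\mathbb Z}\Cov(U_0,U_j)$ is finite and positive and
\begin{equation}\label{blind}
M_n/\sigma\xrightarrow{d}Z^*.
\end{equation}
The same limit holds, with $\sigma^2=1/12$, for i.i.d.\ continuous observations.
\end{theorem}

The partial sums of these series converge to a fractional Brownian motion, so the CUSUM analogue of $M_n$ grows like $n^d$. Theorems \ref{Tmain} and \ref{Twil} rest on the following result, which covers every $G$, $d$ and $\varphi$ and needs no moments of $X_0$.

\begin{theorem}\label{Torder}
Let $(X_i)$ follow \eqref{alt}, and put
\[
r_n=\begin{cases}
n^{(1-\rho D)/2},&\text{(i)}\quad \rho D<1,\\
\sqrt{\log n},&\text{(ii)}\quad \rho D=qD=1,\\
1,&\text{(iii)}\quad \rho D\ge1,\ qD>1.
\end{cases}
\]
Then $M_n^\varphi/r_n=O_P(1)$ and $r_n/\min_{1\le k<n}M_n^\varphi(k)=O_P(1)$. In particular, the test is consistent if and only if $\rho D<1$ or $qD=1$.
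\end{theorem}

The lower bound holds for all splits at once. Hence Theorem \ref{Tmain} a) remains true for any other change-point estimator.

Combining scores does not lower the threshold $1/4$, but randomizing the score removes it. Let $\varphi_\lambda(u)=(e^{\lambda u}-1)/\lambda$, with $\varphi_0(u)=u$.

\begin{corollary}\label{cor}
\begin{enumerate}[a)]
\item Given finitely many scores and $\delta\le1/4$, there is a process \eqref{alt} with standard normal marginals and memory parameter $\delta$ such that $M_n^\varphi=O_P(1)$ for each of these scores.
\item For every process \eqref{alt}, the score $\varphi_\lambda$ has $\rho=q=m$ for all but finitely many $\lambda\in[-1,1]$. If $\lambda$ is drawn from a continuous distribution on $[-1,1]$, independently of the data, the test is consistent whenever $mD\le1$, and in particular for every memory parameter $\delta>0$.
\end{enumerate}
\end{corollary}

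The random exponent in part b) is a device of \citet{Bie}. That small analytic perturbations lower a Hermite rank was observed by \citet{BT18}.

\begin{remark}
Like the theorems of \citet{G18b}, ours concern the statistic before division by an estimate of $\sigma_\varphi$. Divergence at a polynomial rate survives division by any estimate of order $n^{o(1)}$. This covers block estimators with logarithmic block length, because the scores are bounded. Boundedness survives division by any estimate that stays away from zero. Unbounded scores, such as normal scores, are not treated here.
\end{remark}

\section{Examples}\label{examples}

\textbf{Scores.} Every strictly convex or strictly concave score has threshold $1/4$. This includes $u^2$, Mood's score $(u-1/2)^2$ and $\varphi_\lambda$ with $\lambda\ne0$. The Legendre polynomial of degree $2p$ on $[0,1]$ has $\kappa=2p$, because its derivatives of lower order have simple zeros in $(0,1)$. So all thresholds $1/2-1/(4p)$ occur. If $\varphi(u)+\varphi(1-u)$ is constant, as is customary for location scores, then every even derivative is odd about $1/2$ and $\kappa=\infty$.

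\bigskip\noindent
\textbf{An explicit series missed by the Wilcoxon score.} For $\varphi(u)=u$ the coefficients \eqref{coef} with $|\alpha|\ge2$ vanish. The others are
\begin{equation}\label{omega}
\omega_{kl}(G)=\tfrac12\E\big(\sgn(G(\xi)-G(\xi'))H_k(\xi)H_l(\xi')\big),\qquad k\ge1,\ l\ge0,
\end{equation}
of weight $k+l$, where $\xi,\xi'$ are independent standard normal variables. In this case $\rho$ is the bivariate Hermite rank used by \citet{DRW}.

Let $G(x)=xs_c(x)$, where $s_c(x)=1$ for $|x|>c$ and $s_c(x)=-1$ otherwise. Then $G(\xi)$ is standard normal. As $G$ is odd, $\omega_{kl}=0$ for even $k+l$. With $v(x)=x(\Phi(x)-1/2)\ge0$ we have $\omega_{10}=\E v(\xi)s_c(\xi)$, which vanishes for a unique $c\approx1.39$. For this $c$ we get $\rho\ge3$. Since $x^2/v(x)$ increases strictly in $|x|$,
\[
\E\xi G(\xi)=\E\Big(\Big(\xi^2-\frac{c^2}{v(c)}v(\xi)\Big)s_c(\xi)\Big)>0 .
\]
Hence $\delta=d$. The proof of Theorem \ref{Twil} shows that \eqref{blind} holds for all $d<1/3$, whereas squared ranks detect this series for all $d>1/4$.

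\bigskip\noindent
\textbf{Where the power of a convex score comes from.} Let $\varphi(u)=u^2$ and $d>1/4$. By Lemmas \ref{realize} and \ref{psi} below there is a $G$ with $h=1$ and $qD>1$. The variables $F(X_i)^2$ then have summable covariances, and their CUSUM process has a Brownian limit. Nevertheless $\rho=2$, and the leading term in Lemma \ref{expansion} is
\[
-\Big(\int_0^1J_1^2\,du\Big)\,\bar\xi_I\sum_{i\in A}(\xi_i-\bar\xi_I),\qquad\bar\xi_I=\frac1{|I|}\sum_{i\in I}\xi_i.
\]
So $M_n^\varphi$ grows like $n^{2d-1/2}$. All of this growth comes from replacing $F$ by the empirical distribution function.

\section{Proofs}\label{proofs}

\subsection{Auxiliary results}

We use the Rademacher--Menshov inequality in the following form \citep{Mor}. If $\E(\sum_{i\in A}\eta_i)^2\le v|A|$ for all blocks $A$, then
\begin{equation}\label{RM}
\E\max_A\Big(\sum_{i\in A}\eta_i\Big)^2\le Cvn\log^2n.
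\end{equation}

The first lemma is deterministic and serves under both hypotheses. Fix $K\ge0$ and absolutely continuous functions $J_1,\ldots,J_K$ on $[0,1]$ that vanish at both ends and have square integrable derivatives. Let $U_1,\ldots,U_n\in(0,1)$, and let $S_k(A)$ be real numbers indexed by $k\le K$ and blocks $A$. Set
\[
N_A(u)=\sum_{i\in A}1_{\{U_i\le u\}},\qquad \mathcal E_A(u)=N_A(u)-|A|u-\sum_{k=1}^KS_k(A)J_k(u).
\]
We identify these functions with the signed measures they generate. Let $\mathcal D_l$ be the partition of $(0,1]$ into $2^l$ equal left-open cells. For an integer $N\ge1$ put
\[
s=\max_{k,A}|S_k(A)|,\qquad b=\sum_{l=1}^N\max_A\Big(\sum_{Q\in\mathcal D_l}\mathcal E_A(Q)^2\Big)^{1/2}+(n+s)2^{-N/2},\qquad\vartheta=\frac{s+b}n,
\]
with $s=0$ if $K=0$. Extend $\varphi$ from $[0,1]$ to a smooth function of compact support on $\R$, and define
\begin{gather*}
\Psi_k(z)=\int_0^1\Big\{\varphi\Big(u+\sum_{l=1}^Kz_lJ_l(u)\Big)-\varphi(u)\Big\}dJ_k(u),\qquad z(I)=\Big(\frac{S_l(I)}{|I|}\Big)_{l\le K},\\
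S_k(A,I)=S_k(A)-\frac{|A|}{|I|}S_k(I),\qquad V(A,I)=\sum_{i\in A}\varphi(U_i)-\frac{|A|}{|I|}\sum_{i\in I}\varphi(U_i).
\end{gather*}

\begin{lemma}\label{det}
Let $L$ be computed from the ranks of $U_1,\ldots,U_n$. For $\epsilon>0$ and all blocks $A\subset I$ with $|I|\ge\epsilon n$,
\[
\Big|L(A,I)-V(A,I)-\sum_{k=1}^K\Psi_k(z(I))S_k(A,I)\Big|\le Cb\big(\vartheta+\sqrt\vartheta\big),
\]
where $C$ depends only on $\epsilon$, $\varphi$ and $J_1,\ldots,J_K$.
\end{lemma}

\begin{proof}
Let $w(u)=\varphi(N_I(u)/|I|)-\varphi(u)$. Since $R_i^I=N_I(U_i)$,
\begin{equation}\label{dec}
L(A,I)-V(A,I)=\sum_{k}S_k(A,I)\int w\,dJ_k+\int w\,d\mathcal E_A-\frac{|A|}{|I|}\int w\,d\mathcal E_I.
\end{equation}
The measure $\nu_A=N_A-\mathcal E_A$ has a density of $L^2$ norm at most $C(n+s)$. By the Cauchy--Schwarz inequality its total variation satisfies $\sum_{Q\in\mathcal D_N}|\nu_A|(Q)^2\le Cb^2$. From $N_A(Q)\le|\mathcal E_A(Q)|+|\nu_A|(Q)$ and $|\mathcal E_A|(Q)\le N_A(Q)+|\nu_A|(Q)$ we obtain
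\begin{equation}\label{cells}
\sum_{Q\in\mathcal D_N}\big(N_A(Q)^2+|\mathcal E_A|(Q)^2\big)\le Cb^2.
\end{equation}
An interval $(0,u]$ with $u<1$ consists of at most one cell from each of $\mathcal D_1,\ldots,\mathcal D_N$ and part of one further cell of $\mathcal D_N$. Also $\mathcal E_A(1)=0$. Hence $\|\mathcal E_A\|_\infty\le Cb$ for every block, and
\begin{equation}\label{wb}
\Big|\int w\,dJ_k-\Psi_k(z(I))\Big|\le Cb/n,\qquad\|w\|_\infty\le C\vartheta.
\end{equation}
Replacing $\int w\,dJ_k$ by $\Psi_k(z(I))$ in \eqref{dec} thus costs at most $Csb/n$.

It remains to bound $\int w\,d\mathcal E_A$ for an arbitrary block $A$. Let $w_l$ be the step function obtained by averaging $w$ over the cells of $\mathcal D_l$. Then $\int w_0\,d\mathcal E_A=0$. On a cell of $\mathcal D_l$ the difference $w_l-w_{l-1}$ is a constant, bounded by the oscillation of $w$ on the parent cell. The total variation of $w$ is at most $2\|\varphi'\|_\infty$, so by \eqref{wb} the squares of these constants sum to at most $C\vartheta$. Applying the Cauchy--Schwarz inequality at each level gives
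\[
\Big|\int w_N\,d\mathcal E_A\Big|\le C\sqrt\vartheta\sum_{l=1}^N\Big(\sum_{Q\in\mathcal D_l}\mathcal E_A(Q)^2\Big)^{1/2}\le Cb\sqrt\vartheta.
\]
On $Q\in\mathcal D_N$ we have $|w-w_N|\le C(N_I(Q)/n+2^{-N})$. By \eqref{cells} and $2^{-N/2}\le b/n$, this yields $|\int(w-w_N)\,d\mathcal E_A|\le Cb^2/n$.
\end{proof}

The second lemma concerns the Hermite processes
\begin{equation}\label{herm}
Z_k(t)=\frac1{k!}\,\mathcal I_k\Big(\int_0^tf_s^{\otimes k}ds\Big),\qquad f_s(x)=c(s-x)_+^{d-1},\qquad kD<1.
\end{equation}
Here the $\mathcal I_k$ are multiple Wiener--It\^o integrals with respect to one white noise on $\R$, and $c>0$ is such that $\int f_sf_t=c_0|s-t|^{-D}$. The paths of $Z_k$ are H\"older continuous of every order below $1-kD/2$, a number which exceeds $1/2$.

We need more than the existence of densities for a single Hermite process, which is due to \citet{LNNT}, see also \citet{Mol}. Several orders occur together, and the split point depends on the data. We use the stratification method, see \citet{DLS}.

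\begin{lemma}\label{nondeg}
Let $pD<1$, let $\bZ=(Z_1,\ldots,Z_p)$, and let $P$ be a non-zero polynomial on $\R^p$. Almost surely:
\begin{enumerate}[a)]
\item the functions $1,t,Z_1(t),\ldots,Z_p(t)$ are linearly independent on every non-degenerate subinterval of $[0,1]$;
\item $P(\bZ(1))\ne0$, and there is no $\tau\in(0,1)$ with
\[
P\Big(\frac{\bZ(\tau)}{\tau}\Big)=P\Big(\frac{\bZ(1)-\bZ(\tau)}{1-\tau}\Big)=0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_0,\ldots,T_r\subset[0,1]$ be intervals with disjoint interiors, of which only $T_0$ may be degenerate. Let $\Xi_0$ be the path of increments of $\bZ$ within $T_0$, and let $\Xi\in\R^{rp}$ collect the increments of $\bZ$ over $T_1,\ldots,T_r$. We first show that
\begin{equation}\label{ac}
\p\big((\Xi_0,\Xi)\in\mathcal A\big)=0
\end{equation}
for every Borel set $\mathcal A$ all of whose sections in $\R^{rp}$ are Lebesgue null.

Place $p$ translates $\chi_{i1},\ldots,\chi_{ip}$ of a smooth bump function $\chi\ge0$, with disjoint supports, in the interior of each $T_i$, $i\ge1$. For $\eta\in\R^{rp}$ put $\chi_\eta=\sum_{i,l}\eta_{il}\chi_{il}$ and
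\[
g_\eta(x)=\frac{1_{[0,1]}(x)}{c\,\Gamma(d)\Gamma(1-d)}\int_0^x(x-y)^{-d}\chi_\eta'(y)\,dy.
\]
This function is bounded, and Abel's inversion formula gives $\int f_sg_\eta=\chi_\eta(s)$ for $s\in[0,1]$. Shifting the white noise by $g_\eta$ therefore turns $Z_k(t)$ into
\[
\sum_{j=0}^k\frac1{j!(k-j)!}\,\mathcal I_{k-j}\Big(\int_0^t\chi_\eta(s)^jf_s^{\otimes(k-j)}ds\Big).
\]
The shift leaves $\Xi_0$ unchanged. It adds $\sum_l\pi_{ikl}(\eta_{il})$ to the increment of $Z_k$ over $T_i$, where $\pi_{ikl}$ is a random polynomial of degree $k$ with leading coefficient $\int\chi^k/k!$. Denote the shifted vector by $\Xi(\eta)$.

The homogeneous part of highest degree in the Jacobian determinant of $\eta\mapsto\Xi(\eta)$ is a non-zero multiple of a product of Vandermonde determinants. So the Jacobian vanishes only on a null set, and by the inverse function theorem preimages of null sets are null. By Fubini's theorem there is an $\eta$ with $\p((\Xi_0,\Xi(\eta))\in\mathcal A)=0$. The laws of the shifted and the original noise are equivalent by the Cameron--Martin theorem, and \eqref{ac} follows.

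a) Divide an interval with rational endpoints into $p+1$ equal parts. Consider the square matrix whose rows consist of the length of a part and the increment of $\bZ$ over it. By \eqref{ac} its determinant is almost surely non-zero.

b) The first claim is immediate from \eqref{ac}. For the second, it suffices to exclude $\tau\in T_0=[t_0,t_1]$ for fixed $0<t_0<t_1<1$. Take $T_1=[0,t_0]$ and $T_2=[t_1,1]$. Every zero of $P$ belongs to one of the sets $\{\partial^\alpha P=0,\nabla\partial^\alpha P\ne0\}$. The zero set is therefore covered by countably many compact pieces of smooth hypersurfaces (points, if $p=1$). The $\epsilon$-neighbourhood of such a piece has volume $O(\epsilon)$.

Fix two pieces $\mathcal V_1,\mathcal V_2$ and a path $\Xi_0$ that is H\"older continuous of order $\beta>1/2$. The values $(x,y)$ of $\Xi$ to be excluded are those with
\[
x\in\tau\mathcal V_1-(\bZ(\tau)-\bZ(t_0)),\qquad y\in(1-\tau)\mathcal V_2-(\bZ(t_1)-\bZ(\tau))
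\]
for some $\tau\in T_0$. If $\tau$ ranges over an interval of length $1/N$, each of $x$ and $y$ is confined to a set of volume $O(N^{-\beta})$. The excluded set thus has volume $O(N^{1-2\beta})$ for every $N$, so it is null. Now apply \eqref{ac}.
\end{proof}

\subsection{Proof of Theorem \ref{Tnull}}

We first consider the ranks of $(Y_i)$, which are almost surely those of $U_i=F(Y_i)$. The density $F'$ is bounded because $F$ and $F''$ are. Replacing $Y_i$ by $\E(Y_i|e_{i-r},\ldots,e_{i+r})$ therefore changes the indicator of an interval with probability at most $C\sqrt{a_r}$. Taking $r=[j/3]$ and $\beta_0=1$, we get for $Q\in\mathcal D_l$
\[
|\Cov(1_Q(U_0),1_Q(U_j))|\le\min\{2^{-l},\eta_j\},\qquad\eta_j=C(\beta_r+\sqrt{a_r}).
\]
Since $\sum_jj^2\eta_j<\infty$, splitting the sum at $j=2^{l/3}$ shows that these bounds sum to at most $C2^{-2l/3}$.

Apply Lemma \ref{det} with $K=0$ and $2^N$ of order $n^{3/4}$. By \eqref{RM} the $l$-th summand of $b$ has $L^2$ norm at most $C2^{l/6}\sqrt n\log n$. So $b=O_P(n^{5/8}\log n)$, and
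\begin{equation}\label{lin}
L(A,I)=V(A,I)+O_P(n^{7/16}\log^{3/2}n)
\end{equation}
uniformly in $A\subset I$ with $|I|\ge\epsilon n$.

The function $\varphi\circ F$ is bounded and Lipschitz. Hence $(\varphi(U_i))$ is $L_2$ near epoch dependent with summable constants $C\sqrt{a_k}$, and its centred partial sum process, divided by $\sqrt n$, converges weakly to $\sigma_\varphi W$ \citep[Corollary 3.2]{WW}. \citet{G18a} proved that $\Delta_n^2|\hat k-k^*|=O_P(1)$ under Assumptions \ref{A1} and \ref{A2}, so $\hat k/n\to_p\theta$. The processes $W[0,\cdot,\theta]$ and $W[\theta,\cdot,1]$ are independent rescaled Brownian bridges. Together with \eqref{lin} this gives the asserted limit for the statistic that splits at $\hat k$ and uses the ranks of $(Y_i)$.

We now return to $(X_i)$. Fix $t>0$ and suppose that $|\hat k-k^*|\le t\Delta_n^{-2}$. Two indices in the same subsample can be ordered differently by $X$ and by $Y$ only if $|Y_i-Y_j|\le|\Delta_n|$ and one of them is within $t\Delta_n^{-2}$ of $k^*$. By \eqref{diff} the expected number of pairs with these two properties is $O(n/|\Delta_n|)=o(n^{3/2})$. Each pair alters $L(A,I)$ by at most $C/n$. The total change is $o_P(\sqrt n)$, and letting $t\to\infty$ completes the proof. \qed

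\subsection{Proof of Theorem \ref{Torder}}

From now on $K=[1/D]$, the $U_i$ and $J_k$ are those of Section \ref{main}, and $S_k(A)=\sum_{i\in A}H_k(\xi_i)/k!$. Almost surely $(X_i)$ and $(U_i)$ have the same ranks.

\begin{lemma}\label{expansion}
For every $\epsilon>0$, uniformly in blocks $A\subset I$ with $|I|\ge\epsilon n$,
\[
L(A,I)=V(A,I)+\sum_{\alpha\ne0,\ \wt(k,\alpha)\le K}c_{k,\alpha}\,z(I)^\alpha S_k(A,I)+o_P(\sqrt n).
\]
\end{lemma}

\begin{proof}
If $f$ is centred with Hermite rank at least $k$, then $|\Cov(f(\xi_0),f(\xi_j))|\le|\gamma_j|^k\E f(\xi_0)^2$. By \eqref{RM},
\begin{equation}\label{maxh}
\E\max_A\Big(\sum_{i\in A}f(\xi_i)\Big)^2\le C\,\E f(\xi_0)^2\;n\log^2n\sum_{|j|<n}|\gamma_j|^k.
\end{equation}
In particular $\max_A|S_k(A)|=O_P(n^{1-kD/2}\log^2n)$ for $k\le K$.

We have $\mathcal E_A(Q)=\sum_{i\in A}f_Q(\xi_i)$, where $f_Q$ is $1_Q\circ F\circ G$ minus its Hermite terms of order at most $K$. Thus $\sum_{Q\in\mathcal D_l}\E f_Q(\xi_0)^2\le1$. As $\sum_j|\gamma_j|^{K+1}<\infty$, inequality \eqref{maxh} bounds the $L^2$ norm of each of the $N$ summands of $b$ by $C\sqrt n\log n$. With $2^N$ of order $n$ we get $b=O_P(\sqrt n\log^2n)$ and $\vartheta=O_P(n^{-D/2}\log^2n)$. The error in Lemma \ref{det} is therefore $o_P(\sqrt n)$.

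By Taylor's formula, $\Psi_k(z)=\sum_{1\le|\alpha|\le K}c_{k,\alpha}z^\alpha+O(|z|^{K+1})$ for $z\in\R^K$. Moreover,
\begin{equation}\label{mono}
z(I)^\alpha S_k(A,I)=O_P\big(n^{1-\wt(k,\alpha)D/2}\log^Cn\big)
\end{equation}
uniformly in $A$ and $I$. Since $(K+1)D>1$, the Taylor remainder and all terms of weight greater than $K$ contribute $o_P(\sqrt n)$.
\end{proof}

We use the following known limit theorems.
\begin{enumerate}[(L1)]
\item If $pD<1$, the processes $n^{kD/2-1}S_k(\{1,\ldots,[nt]\})$, $k\le p$, converge jointly and weakly to the processes \eqref{herm}. See \citet{T75}, \citet{DM} and, for the joint statement, \citet{BT13}.
\item If $f$ is centred, $\E f(\xi_0)^4<\infty$ and its Hermite rank $q$ satisfies $qD>1$, then $n^{-1/2}\sum_{i\le nt}f(\xi_i)$ converges weakly to $\sigma W$, where $\sigma^2=\sum_j\Cov(f(\xi_0),f(\xi_j))$. See \citet{BM} and \citet{NN}.
\item If instead $qD=1$, the same holds with normalization $(n\log n)^{-1/2}$ and some $\sigma>0$. The finite-dimensional convergence is in \citet{BM}. Tightness follows from the hypercontractive bound $\E S_q(A)^4\le C(|A|\log n)^2$ and from (L2) applied to the terms of order above $q$.
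\end{enumerate}

In (L2) we also have $\sigma>0$. Indeed, $\sigma^2$ is a combination of the non-negative numbers $\sum_j\gamma_j^k$, $k\ge q$, with non-negative coefficients, and the coefficient for $k=q$ is positive. Let $\tilde\gamma_j=r^{-1}\sum_{|i|<r}(1-|i|/r)\gamma_{j+i}$ be the covariances of the moving average of $r$ consecutive $\xi_i$. Only finitely many $\gamma_j$ are non-positive. If one of them enters the sum for $\tilde\gamma_j$, $j\ge0$, then $j\le r+C$, and the terms with $r/4\le i\le r/2$ contribute at least a constant times $r^{1-D}$. So all $\tilde\gamma_j$ are positive for large $r$. The spectral measure of the moving average is dominated by that of $(\xi_j)$, and the same holds for their $q$-fold convolutions. Hence
\[
\sum_{i,j\le n}\gamma_{i-j}^q\ge\sum_{i,j\le n}\tilde\gamma_{i-j}^q\ge n\tilde\gamma_0^q,
\]
which gives $\sum_j\gamma_j^q>0$.

\begin{proof}[Proof of Theorem \ref{Torder}]
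\emph{Step 1: the limit process.} Let
\[
\Lambda_n(t_0,t,t_1)=\frac{1}{r_n\sqrt n}L\big(\{[nt_0]+1,\ldots,[nt]\},\{[nt_0]+1,\ldots,[nt_1]\}\big).
\]
We claim that every subsequence has a further subsequence along which $\Lambda_n$ converges in distribution to a continuous process $\Lambda$, in the uniform norm on $\{t_1-t_0\ge\epsilon\}$ for every $\epsilon>0$. It suffices to prove the theorem along such subsequences.

Let $P_k(z)=\sum_{\alpha:\wt(k,\alpha)=\rho}c_{k,\alpha}z^\alpha$. At least one of $P_1,\ldots,P_\rho$ is non-zero. In case (i), inequality \eqref{maxh} gives $V(A,I)=c_{\rho,0}S_\rho(A,I)+o_P(n^{1-\rho D/2})$. By Lemma \ref{expansion}, \eqref{mono} and (L1), the limit is
\begin{equation}\label{limit}
\Lambda(t_0,t,t_1)=\sum_{k=1}^\rho P_k\Big(\frac{\bZ(t_1)-\bZ(t_0)}{t_1-t_0}\Big)Z_k[t_0,t,t_1].
\end{equation}

In cases (ii) and (iii), the sum in Lemma \ref{expansion} is zero if $\rho D>1$. If $\rho D=1$, it involves only $S_1,\ldots,S_{\rho-1}$, and by (L1) it converges after division by $\sqrt n$ to the sum of the terms $k<\rho$ in \eqref{limit}. In case (ii) it is therefore negligible, and (L3) gives $\Lambda=\sigma W[t_0,t,t_1]$. In case (iii), (L2) and joint tightness give subsequential limits that are the sum of $\sigma W[t_0,t,t_1]$ and a process that is H\"older continuous in $t$ of an order above $1/2$. The second summand is absent if $\rho D>1$.

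\emph{Step 2: non-degeneracy.} Put $\Omega(t_0,t_1)=\sup_{t_0\le t\le t_1}|\Lambda(t_0,t,t_1)|$. We show that almost surely
\begin{equation}\label{pos}
\Omega(0,1)>0\qquad\text{and}\qquad\Omega(0,\tau)+\Omega(\tau,1)>0\quad\text{for all }\tau\in(0,1).
\end{equation}
In case (i), Lemma \ref{nondeg} a) shows that $\Omega(t_0,t_1)=0$ forces every $P_k$ to vanish at $(\bZ(t_1)-\bZ(t_0))/(t_1-t_0)$. So \eqref{pos} follows from Lemma \ref{nondeg} b), applied to a non-zero $P_k$. In the other cases it holds because $\sigma>0$ and a Brownian path is not H\"older continuous of order above $1/2$ on any interval.

\emph{Step 3: the lower bound.} Let
\[
g_\epsilon(\tau)=\max\big\{(\tau-\epsilon)_+\Omega(0,\tau),\ (1-\tau-\epsilon)_+\Omega(\tau,1)\big\},\qquad0\le\tau\le1,
\]
and define $g_{n,\epsilon}$ in the same way from $\Lambda_n$. Then
\[
\min_kM_n^\varphi(k)/r_n\ge\inf_\tau g_{n,\epsilon}(\tau)\xrightarrow{d}\min_\tau g_\epsilon(\tau).
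\]
By \eqref{pos}, the open sets $\{g_\epsilon>0\}$ increase to $[0,1]$ as $\epsilon\downarrow0$. By compactness, $\p(\min_\tau g_\epsilon(\tau)>0)\to1$, and the lower bound follows.

\emph{Step 4: the upper bound.} Apply Steps 1 and 2 to the Wilcoxon score. Every subsequential limit of the normalized process $W_n([nt])$ is continuous, vanishes at 0 and 1, and is almost surely not identically zero. Hence
\[
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\p\big(\hat k/n\notin[\epsilon,1-\epsilon]\big)=0.
\]
If $\hat k/n\in[\epsilon,1-\epsilon]$, then $M_n^\varphi/r_n\le\epsilon^{-1/2}\sup_{t_1-t_0\ge\epsilon}|\Lambda_n|=O_P(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{Tmain}}

Both parts use the coefficients that involve only one of the functions $J_k$. If $\alpha_k=j-1$ and all other entries of $\alpha$ are zero, then integration by parts in \eqref{coef} gives
\begin{equation}\label{key}
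c_{k,\alpha}=-\frac1{j!}\int_0^1\varphi^{(j)}(u)J_k(u)^j\,du,\qquad\wt(k,\alpha)=jk.
\end{equation}
For part b) we need two lemmas. The first shows that $J_1$ can be prescribed up to a factor.

\begin{lemma}\label{realize}
For $K\ge1$ and $\psi\in C_c^\infty(0,1)$ there are $\epsilon>0$ and a measurable $G$ such that $G(\xi_0)$ is standard normal, $J_1=\epsilon\psi$, and $J_k\equiv0$ for $2\le k\le K$.
\end{lemma}

\begin{proof}
Consider the atomless vector measure $\nu(B)=(\E 1_B(\xi_0)H_k(\xi_0))_{0\le k\le K}$ on $\R$. By Lyapunov's convexity theorem, for every measurable $f:\R\to[0,1]$ there is a set $B$ with $\nu(B)=\int f\,d\nu$. The $H_k$ are linearly independent on $[-1,1]$, so there is a bounded $g$ with $\int g\,d\nu=(0,1,0,\ldots,0)$. Taking $f=1/2+\eta g$ with a small $\eta>0$, we obtain a partition $\R=B_+\cup B_-$ with
\[
\nu(B_\pm)=(1/2,\pm\eta,0,\ldots,0).
\]
By the same theorem, every set can be divided into two parts of equal $\nu$-measure. Halve $B_\pm$ repeatedly and read the successive choices as binary digits. This gives measurable maps $t_\pm:B_\pm\to[0,1]$ with $\nu(t_\pm\le x)=x\,\nu(B_\pm)$ for $x\in[0,1]$.

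For small $\eta'>0$ the functions $F_\pm(u)=u\pm\eta'\psi(u)$ are increasing homeomorphisms of $[0,1]$. Put $v=F_\pm^{-1}\circ t_\pm$ on $B_\pm$. Then
\[
\nu(v\le u)=F_+(u)\nu(B_+)+F_-(u)\nu(B_-)=(u,\,2\eta\eta'\psi(u),\,0,\ldots,0).
\]
The function $G=\Phi^{-1}\circ v$, defined arbitrarily on the null set where $v\in\{0,1\}$, has the required properties.
\end{proof}

Let $g_0=(\Phi^{-1})'$. The function $G$ of Lemma \ref{realize} satisfies
\begin{equation}\label{rankone}
\E\xi_0G(\xi_0)=\int_0^1\Phi^{-1}\,dJ_1=-\epsilon\int_0^1g_0\psi\,du .
\end{equation}
The next lemma shows that all integrals \eqref{key} with $k=1$ and $j$ up to a given order below $\kappa$ can vanish together.

\begin{lemma}\label{psi}
For every integer $r$ with $1\le r<\kappa$ there is $\psi\in C_c^\infty(0,1)$ such that
\[
\int_0^1g_0\psi\,du\ne0\qquad\text{and}\qquad\int_0^1\varphi^{(j)}\psi^j\,du=0,\quad 1\le j\le r.
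\]
\end{lemma}

\begin{proof}
Decreasing $r$ if $\varphi$ is a polynomial of lower degree, we may assume that $\varphi^{(j)}\not\equiv0$ for $j\le r$. We claim that the vectors
\[
v(u,y)=\big(g_0(u)y,\ \varphi'(u)y,\ \varphi''(u)y^2,\ldots,\varphi^{(r)}(u)y^r\big),\qquad u\in(0,1),\ y\in\R,
\]
generate $\R^{r+1}$ as a convex cone. Otherwise there is $(\lambda_0,\ldots,\lambda_r)\ne0$ with
\[
\lambda_0g_0(u)y+\sum_{j=1}^r\lambda_j\varphi^{(j)}(u)y^j\ge0\qquad\text{for all }u,y.
\]
Let $j$ be the largest index with $\lambda_j\ne0$. If $j\ge2$, letting $y\to\pm\infty$ shows that $j$ is even and $\lambda_j\varphi^{(j)}\ge0$. This contradicts $r<\kappa$. If $j\le1$, then $\lambda_0g_0+\lambda_1\varphi'\equiv0$. This is impossible because $g_0$ is unbounded, while $\varphi'$ is bounded and not identically zero.

Finitely many vectors $v_l=v(u_l,y_l)$ therefore generate $\R^{r+1}$ as a cone. This property survives small perturbations, so we may take the $u_l$ distinct. Representing $(1,0,\ldots,0)-\sum_lv_l$ as a non-negative combination, we find $t_l^0>0$ with $\sum_lt_l^0v_l=(1,0,\ldots,0)$. Let $\chi\ge0$ be a smooth bump function and put
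\[
\psi_{t,\eta}(u)=\sum_ly_l\,\chi\Big(\frac{u-u_l}{\eta t_l}\Big).
\]
For $t$ near $t^0$ and small $\eta>0$, the summands have disjoint supports in $(0,1)$. As $\eta\to0$, the continuous maps
\[
t\mapsto\bigg(\frac{\int g_0\psi_{t,\eta}}{\eta\int\chi},\ \frac{\int\varphi'\psi_{t,\eta}}{\eta\int\chi},\ldots,\frac{\int\varphi^{(r)}\psi_{t,\eta}^r}{\eta\int\chi^r}\bigg)
\]
converge uniformly near $t^0$ to the linear surjection $t\mapsto\sum_lt_lv_l$. Restrict them to a small ball about $t^0$ in an affine subspace on which the limit is bijective. By Brouwer's fixed point theorem they take the value $(1,0,\ldots,0)$ when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmain}]
a) Here $\kappa$ is finite. Take $k=m$ and $j=\kappa$ in \eqref{key}. The analytic function $\varphi^{(\kappa)}$ has a constant sign and finitely many zeros. The function $J_m^\kappa$ is continuous, non-negative and not identically zero. So the coefficient is non-zero, and
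\[
\rho D\le\kappa mD\le\kappa hD=\kappa(1-2\delta)<1.
\]
The claim follows from case (i) of Theorem \ref{Torder}.

b) With $d=\delta$ we have $\kappa D\ge1$. Let $r$ be the largest integer with $rD<1$, so that $1\le r\le K$ and $r<\kappa$. Take $\psi$ from Lemma \ref{psi} and then $G$ from Lemma \ref{realize}. By \eqref{rankone}, $G$ has Hermite rank one, so $(X_i)$ has memory parameter $\delta$.

A coefficient of weight at most $r$ either involves one of $J_2,\ldots,J_K$, or is of the form \eqref{key} with $k=1$ and $j\le r$. In both cases it vanishes, so $\rho D\ge1$. Likewise $c_{k,0}=0$ for all $k\le K$, so $qD>1$. Case (iii) of Theorem \ref{Torder} applies.
\end{proof}

\subsection{Proofs of Theorem \ref{Twil} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{Twil}]
We use an antipodal argument of the kind introduced for moment problems by \citet{HR}. Let $N$ be the number of pairs $k\ge1$, $l\ge0$ with $k+l\le K$. The corresponding coefficients \eqref{omega} define a map from the unit sphere of the span of $x,x^3,\ldots,x^{2N+1}$ to $\R^N$. This map is odd. It is continuous by dominated convergence, since $P(\xi)\ne P(\xi')$ almost surely for every non-constant polynomial $P$. By the Borsuk--Ulam theorem it vanishes at some $P$, which we may take to have a positive leading coefficient.

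For odd $j$, the polynomial $G=P^j$ has the same coefficients \eqref{omega} as $P$. Thus $q\ge\rho>K$, and so $\rho D>1$. The set $\{x:xP(x)<0\}$ is bounded, and $|P|\le C_0$ on it for some $C_0$. It contributes at least $-C_0^j$ to $\E\xi P(\xi)^j$, while its complement contributes at least a positive constant times $(C_0+1)^j$. Hence $G$ has Hermite rank one for large odd $j$.

By Step 1 in the proof of Theorem \ref{Torder}, $\Lambda_n$ converges to $\sigma W[t_0,t,t_1]$ with $0<\sigma<\infty$. The maximizer $\zeta$ is almost surely unique and lies in $(0,1)$. So $\hat k/n$ converges to $\zeta$ jointly with $\Lambda_n$, and the continuous mapping theorem gives \eqref{blind}. For i.i.d.\ continuous observations we may assume normality without changing the law of the ranks. The same argument then applies by \eqref{lin} and Donsker's theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
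a) The unbounded function $g_0$ is not in the span of the derivatives of the given scores. So there is $\psi\in C_c^\infty(0,1)$ with $\int g_0\psi\ne0$ and $\int\varphi'\psi=0$ for each of them. For $d=\delta\le1/4$ we have $r=1$ in the proof of Theorem \ref{Tmain} b). That proof applies, with this $\psi$, to all the scores at once.

b) For the score $\varphi_\lambda$ we have $c_{m,0}=-\int_0^1e^{\lambda u}J_m(u)\,du$. This is an entire function of $\lambda$, and it is not identically zero because $J_m\not\equiv0$. It has finitely many zeros in $[-1,1]$, and $\rho=q=m$ for all other $\lambda$. Apply Theorem \ref{Torder} conditionally on $\lambda$. Finally, a process with memory parameter $\delta>0$ has $mD\le hD=1-2\delta<1$.
\end{proof}

\end{document}
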